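\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tom}{\tilde\omega}

\title{\bf Service Rate Control in Queues with\\ Non-Exponential Service and Patience Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a first-come, first-served queue with impatient customers and one server whose speed is controlled. Wu and Ayhan proved that the optimal speed increases with the queue length when arrivals are Poisson, service and patience times are exponential, and holding costs are linear. We extend their theorem, under both the discounted and the long-run average criterion, to batch Markovian arrivals, phase-type service, and patience times with a bounded, continuous, monotone hazard rate. With phases and waiting times observed, inserting a customer anywhere in the line never lowers the optimal speed. A decreasing hazard rate with positive limit is allowed with convex holding costs, and an increasing one with abandonment costs. We also require a lower bound on the speed, which is void if customers are at least as impatient in service as in line. For exponential patience and positive speeds we treat arbitrary service distributions. If the requirement is revealed when service starts, a monotone policy is optimal whenever the time in service at the lowest speed is smaller than the patience time in the hazard rate order. Counterexamples for the discounted criterion show that this condition is exact, that the directions of monotonicity of the hazard rate are necessary, and that the speed bound cannot be dropped for any non-exponential phase-type distribution.
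\end{abstract}

\section{Introduction}
Call centers, hospitals and processors with deadlines lose customers who wait too long, and they can often work faster at a price. It is natural to expect that such a system should speed up as its line grows. Existing proofs of this rule for impatient customers assume exponential service and patience times. Our objective is to determine how far the rule survives without these assumptions.

In particular, we consider a single server with an infinite buffer that serves customers in order of arrival. Arrivals follow a batch Markovian process. A customer who has waited for $w$ time units abandons at rate $\theta(w)$, and the customer in service abandons at rate $\theta_s\ge0$. The manager sees the waiting times, the state of the arrival process and the progress of the current service, and selects a mode $a$ with speed $\mu(a)$ and cost rate $f(a)$ from a compact set. There is a convex holding cost and a cost per abandonment. We call a policy \emph{monotone} if adding a waiting customer, with any elapsed waiting time, never lowers the speed.

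For patient customers, monotone optimal service rates go back to Crabill \cite{crabill}, with later treatments by Stidham and Weber \cite{sw} and George and Harrison \cite{gh}. Jo and Stidham \cite{js} obtained monotonicity when the work of a customer consists of an observed number of exponential phases. Kumar et al.\ \cite{klt} allowed Markov modulated arrivals and convex holding costs with exponential service.

Abandonments make the transition rates unbounded, a difficulty that Bhulai et al.\ \cite{bbs} addressed by truncating the rates. Anselmi et al.\ \cite{agr} proved monotonicity under the average criterion in an exponential model with $\theta_s=\theta$. \c{C}ekyay \cite{cekyay} treated a discounted exponential model under conditions on the service cost. Wu and Ayhan \cite[Theorems 3.3 and 3.6]{wa}, whose work is the closest to ours, proved it for the $M/M/1+M$ queue with linear holding costs, any compact set of modes and both criteria. For general patience times, Ko\c{c}a\u{g}a \cite{kocaga} solved an approximating diffusion control problem and Legros et al.\ \cite{ljk} developed a Markovian approximation suited to dynamic programming. We know of no earlier proof that the exactly optimal service rate is monotone in a queue with abandonments whose service or patience times are not exponential.

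We obtain three groups of results.
\begin{enumerate}
\item Theorem \ref{main} gives a monotone optimal policy, under both criteria, for phase-type service and a bounded continuous hazard rate $\theta(\cdot)$ with a positive limit. The hazard rate may decrease if there is no abandonment cost, and it may increase if the holding cost is small relative to the abandonment cost (constant, in the average case). A speed condition is also imposed. It holds for every phase-type distribution if $\theta_s\ge\sup\theta$. If $\theta_s=0$, it holds for sufficiently patient customers provided that the speeds and the service density at zero are positive. The two theorems of \cite{wa} are special cases (Corollary \ref{corWA}).
\item Theorem \ref{general} removes the phase-type assumption when $\theta$ is constant and the lowest speed $\mu_-$ is positive. It covers every service distribution $G$ if $\theta_s\ge\theta$. If requirements are revealed at the start of service, it only needs $e^{(\theta-\theta_s)x/\mu_-}(1-G(x))$ to be non-increasing.
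\item Theorems \ref{necP}, \ref{necPH} and \ref{necG} are converses for the discounted criterion. The direction in which $\theta(\cdot)$ must be monotone is dictated by the costs. When $\theta_s=0$, every non-exponential phase-type distribution gives a counterexample for large $\theta$. The condition on $G$ for revealed requirements is necessary as well as sufficient.
\end{enumerate}

The usual route to monotonicity is convexity of the value function in the queue length, but convexity no longer determines the speed once service has phases. We instead show that the marginal value of work satisfies a closed equation, and we solve that equation by an increasing iteration inside a suitable cone. We borrow the conjugate function of the service cost from \cite{gh,klt}, and the linearization of its increments by intermediate service rates from \cite[Lemma 3.3]{wa}. The approximation of general distributions by exponential stages is the classical method of phases, used for control in \cite{js}.

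Section \ref{S2} sets up the model. Sections \ref{S3} and \ref{S4} treat phase-type and general service requirements, respectively. Section \ref{S5} contains the converses, and Section \ref{S6} lists what remains open.

\section{Problem formulation}\label{S2}
Arrivals are driven by an irreducible Markov chain on a finite set $E$. At rate $D_k(e,e')$ the chain moves from $e$ to $e'$ (possibly $e'=e$) and $k\ge0$ customers arrive. Only finitely many of these rates are nonzero.

A mode is a point $a=(\mu(a),f(a))$ of a compact set $A\subset[0,\infty)^2$ with $\min f=0$. We write $\mu_-=\min\mu$ and $\mu_+=\max\mu>0$. Service requirements are of phase type with $d$ phases, all reachable. The initial phase is drawn from the probability row vector $\nu$, and at speed $\mu$ the phase evolves with the invertible subgenerator $-\mu B$. Put
\[\eta=B\one,\qquad m=\nu B^{-1},\qquad\text{so that}\qquad \eta\ge0,\quad m>0,\quad mB=\nu,\quad m\eta=1.\]
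Exponential service means $d=1$ and $B=1$. Whenever the server is free, the oldest waiting customer enters service at once.

The patience hazard rate $\theta(\cdot)\ge0$ is continuous and bounded, with $\liminf_{w\to\infty}\theta(w)>0$. Its infimum and supremum are $\theta_-$ and $\theta_+$. The customer in service abandons at the constant rate $\theta_s\geq0$. All primitives are independent. Costs accrue at rate $H(i)$ when $i$ customers are in the system, and at the additional rate $f(a)$ if $i\geq1$. Each abandonment from the line costs $c\ge0$. The function $H\ge0$ is non-decreasing, convex and polynomially bounded, and $\Delta H(i)=H(i+1)-H(i)$. If $\theta$ is constant we may take $c=0$, by adding $c\theta(i-1)^+$ to $H$.

We minimize over non-anticipating policies. For $\alpha>0$ the objective is the expected cost discounted at rate $\alpha$, and $\alpha=0$ stands for the upper limit of the expected time-average cost. A policy is optimal if it is so from every initial state.

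The line is described by the multiset $\omega=\{w_1\ge\dots\ge w_n\}$ of elapsed waiting times, with $n=|\omega|$. We write $\omega'=\omega\setminus\{w_1\}$, and $\omega+t$ is $\omega$ with $t$ added to each entry. The state $X_t$ is $(\omega,x,e)$ when a service is in phase $x$, and $(\mathrm{empty},e)$ otherwise. We treat functions of the phase as column vectors and often omit $e$. A Borel function $u$ is \emph{regular} if it comes with a Borel function $\partial u$ such that $u(\omega+t)-u(\omega)=\int_0^t\partial u(\omega+s)\dd s$, and both are bounded by a polynomial in $n$. If nobody is taken into service, the line has generator
\[Qu(\omega,e)=\partial u(\omega,e)+\sum_{k,e'}D_k(e,e')\big[u(\omega\cup0^k,e')-u(\omega,e)\big]+\sum_{j=1}^n\theta(w_j)\big[u(\omega\setminus\{w_j\},e)-u(\omega,e)\big],\]
where $0^k$ stands for $k$ zeros. Under any policy the line is contained in this unserved line. The mean patience time is finite, so comparison with an infinite server queue fed by Poisson batches gives
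\begin{equation}\label{mom}
\sup_{t\geq0}\E(1+|\omega_t|)^q\le C_q(1+|\omega_0|)^q\qquad(q\ge1).
\end{equation}

For a function $v$ of the state, let $\bar v(\omega)$ be its mean value just after the server becomes free while the line is $\omega$. Thus $\bar v(\emptyset)=v(\mathrm{empty})$ and $\bar v(\omega)=\nu v(\omega')$ for $\omega\ne\emptyset$. Define
\[Y=v-\bar v\one,\qquad y=BY,\qquad \phi(z)=\max_{a\in A}\{\mu(a)z-f(a)\},\]
where $\phi$ acts on vectors componentwise. In mode $a$ the generator of the system maps $v$ to $Qv-\theta_sY-\mu(a)y$, so $y$ is the marginal value of work. The optimality equations, for a regular $v$ and a constant $g$ with $g=0$ if $\alpha>0$, are
\begin{align}
g+\alpha\bar v(\emptyset)&=H(0)+Q\bar v(\emptyset),\label{OE0}\\
g+\alpha v(\omega,x)&=H(n+1)+c\sum_{j=1}^n\theta(w_j)+\big[Qv-\theta_sY-\phi(y)\big](\omega,x).\label{OE1}
\end{align}
The function $\phi$ is convex with $\phi(0)=0$ and slopes in $[\mu_-,\mu_+]$. Let $a(z)$ be the slowest mode that attains $\phi(z)$. Its speed is the left derivative of $\phi$, and is therefore non-decreasing in $z$.

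\begin{lemma}\label{verify}
If $(g,v)$ solves \eqref{OE0}--\eqref{OE1}, then the stationary policy $a(y)$ is optimal. For $\alpha>0$, $v$ is the optimal cost.
\end{lemma}
\begin{proof}
Let $C_s$ be the cost rate and $a_s$ the mode at time $s$ under an arbitrary policy. Dynkin's formula for piecewise deterministic processes (see Davis \cite{davis}), whose terms are integrable by \eqref{mom}, gives
\begin{equation}\label{dynkin}
\E\int_0^te^{-\alpha s}(C_s-g)\dd s=v(X_0)-e^{-\alpha t}\E v(X_t)+\E\int_0^te^{-\alpha s}\big[\phi(y)-\mu(a_s)y+f(a_s)\big](X_s)\dd s,
\end{equation}
with the bracket read as zero in empty states. The bracket is non-negative and vanishes under $a(y)$, and $\E|v(X_t)|$ is bounded in $t$. Let $t\to\infty$, after dividing by $t$ if $\alpha=0$.
\end{proof}

\section{Optimal policy when service is of phase type}\label{S3}
Section \ref{S31} proves monotonicity for both criteria at once. Section \ref{S32} examines the conditions and recovers the theorems of \cite{wa}.

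\subsection{Discounted and long-run average cost optimality}\label{S31}
Let $\Lambda=2\mu_+\max_xB_{xx}$. Consider the matrices $I-B\Gamma/\Lambda$, where $\Gamma$ is diagonal with entries in $[\mu_-,\mu_+]$. They are non-negative, with diagonal entries at least $1/2$. Let $\mathcal O$ consist of $\eta$ and its images under all finite products of these matrices, and set
\[\rho=\inf_{\xi\in\mathcal O}\frac{\nu\xi}{m\xi}\ge0.\]
The number $\rho$ depends only on $\nu$, $B$ and $\mu_-/\mu_+$, and it plays the role of a smallest service hazard rate. We use one of two conditions on patience and costs,
\begin{itemize}
\item[(P1)] $\theta(\cdot)$ is non-increasing and $c=0$;
\item[(P2)] $\theta(\cdot)$ is non-decreasing and $\Delta H(i)\le\alpha c$ for all $i$;
\end{itemize}
and one of two conditions on service,
\begin{itemize}
\item[(S1)] $\theta_+-\theta_s\le\mu_-\rho$;
\item[(S2)] service is exponential, and either (P2) holds or some mode has $\mu(a)\ge\theta_+-\theta_s$ and $f(a)\le\Delta^2H(0)$.
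\end{itemize}
Our main result is the following.

\begin{theorem}\label{main}
Let $\alpha\ge0$. Suppose that (P1) or (P2) holds, and that (S1) or (S2) holds. Then there is an optimal stationary policy $a^*$ such that, for all $x$ and $e$,
\[\mu(a^*(\omega,x,e))\le\mu(a^*(\tom,x,e))\qquad\text{whenever }\omega\subset\tom.\]
If $\theta$ is constant, $a^*$ depends on $\omega$ only through $|\omega|$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We reduce the optimality equations to one equation for $y$ (Lemma \ref{closed}).
\item We find a cone $K\subset\mathbb R^d_+$ that the service dynamics preserve (Lemma \ref{cone}).
\item We write the equation as $y=\Psi y$, where $\Psi$ is order preserving and maps a class of functions with increments in $K$ into itself (Lemma \ref{invariant}).
\item We iterate $\Psi$ from zero and apply Lemma \ref{verify}.
\end{enumerate}

For an $\mathbb R^d$-valued function $y$ of $(\omega,e)$, define $S_y(\emptyset)=\Delta H(0)$ and
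\[S_y(\omega)=\Delta H(n)+c\theta(w_1)+\nu\phi(y(\omega'))-(\theta(w_1)-\theta_s)\,my(\omega')\qquad(\omega\ne\emptyset).\]

\begin{lemma}\label{closed}
A regular function $y$ equals $B(v-\bar v\one)$ for some solution $(g,v)$ of \eqref{OE0}--\eqref{OE1} if and only if
\begin{equation}\label{yeq}
(\alpha+\theta_s-Q)y+B\phi(y)=S_y\,\eta .
\end{equation}
\end{lemma}
\begin{proof}
Take any constant $g$ and regular $v$. Let $r$ be the function of the state given by the right side minus the left side of \eqref{OE0}--\eqref{OE1}. For $\omega\ne\emptyset$ we have
\begin{equation}\label{rec}
\bar v(\omega)-\bar v(\omega')=\nu Y(\omega')=my(\omega').
\end{equation}
Removing the oldest customer commutes with aging, with arrivals and with the abandonment of any other customer. Hence $Q\bar v(\omega)=\nu Qv(\omega')-\theta(w_1)my(\omega')$. Substituting this in $\bar r(\omega)=\nu r(\omega')$ yields
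\begin{equation}\label{rbar}
\bar r(\omega)=H(n+1)+c\sum_{j=1}^n\theta(w_j)+(Q-\alpha)\bar v(\omega)-g-S_y(\omega),
\end{equation}
which is also true for $\omega=\emptyset$. Therefore $r-\bar r\one=(Q-\alpha-\theta_s)Y-\phi(y)+S_y\one$. The matrix $B$ is invertible and commutes with $Q$, so \eqref{yeq} is equivalent to $r=\bar r\one$. This proves necessity.

Conversely, let $y$ solve \eqref{yeq}. Define $\bar v$ recursively by \eqref{rec}, leaving the values $u(e)=\bar v(\emptyset,e)$ free, and put $v=\bar v\one+B^{-1}y$. This agrees with $\bar v(\omega)=\nu v(\omega')$. If $Q_E$ is the generator of the chain on $E$, then \eqref{OE0} reads
\begin{equation}\label{poisson}
g+(\alpha-Q_E)u(e)=H(0)+\sum_{k,e'}D_k(e,e')\sum_{l=0}^{k-1}my(0^l,e').
\end{equation}
This finite system is solvable with $g=0$ if $\alpha>0$, and by irreducibility if $\alpha=0$. Then $r$ vanishes at the empty states. Since $r(\omega)=\bar r(\omega)\one$ and $\bar r(\omega)=\nu r(\omega')$ for $\omega\neq\emptyset$, induction on $n$ gives $r=0$.
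\end{proof}

Let $K\subset\mathbb R^d_+$ be the closed convex cone generated by $\mathcal O$. Write $z\le_K\tilde z$ if $\tilde z-z\in K$. Note that $\eta\in K$, and that $K=[0,\infty)$ for exponential service.

\begin{lemma}\label{cone}
If $z\le_K\tilde z$, then\\
(i) $\Lambda z-B\phi(z)\le_K\Lambda\tilde z-B\phi(\tilde z)$, and\\
(ii) under (S1), $\nu\phi(\tilde z)-\nu\phi(z)\ge(\theta_+-\theta_s)\,m(\tilde z-z)$.
\end{lemma}
\begin{proof}
Put $\xi=\tilde z-z$. Then $\phi(\tilde z)-\phi(z)=\Gamma\xi$ for a diagonal $\Gamma$ with entries in $[\mu_-,\mu_+]$. The matrix $\Lambda I-B\Gamma$ maps $K$ into $K$, which gives (i). For (ii), use $\nu\Gamma\xi\ge\mu_-\nu\xi\ge\mu_-\rho\,m\xi$.
\end{proof}

We next define a generator $M$, an order $\preceq$ on lines and a map $F$. Under (S1), let $M=Q$, let $\preceq$ be inclusion, and put
\begin{equation}\label{F1}
Fy(\omega)=(\Lambda+\theta_+)y(\omega)-B\phi(y(\omega))+S_y(\omega)\eta .
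\end{equation}
Under (S2), let $M$ be $Q$ without the abandonment term $j=1$, so that the oldest customer never leaves. Let $\omega\preceq\tom$ mean that $\omega=\emptyset$, or that both lines are nonempty, $w_1\le\tilde w_1$ and $\omega'\subset\tom'$. Define $Fy(\emptyset)$ by \eqref{F1}. For $\omega\neq\emptyset$, add the omitted term $\theta(w_1)(y(\omega')-y(\omega))$ to \eqref{F1}, which gives
\begin{equation}\label{F2}
Fy(\omega)=\big[\Lambda y(\omega)-\phi(y(\omega))\big]+\big[\theta_+y(\omega)+\theta(w_1)(c-y(\omega))\big]+\big[\phi(y(\omega'))+\theta_sy(\omega')\big]+\Delta H(n).
\end{equation}

In both cases $\omega\subset\tom$ implies $\omega\preceq\tom$, and $\emptyset\ne\omega\preceq\tom$ implies $w_1\le\tilde w_1$ and $\omega'\subset\tom'$. Moreover, two copies of the $M$-process that start from $(\omega,e)$ and $(\tom,e)$ with $\omega\preceq\tom$ can be coupled so that they stay ordered. Give them the same arrival chain, and give the same patience to the customers that are matched by the inclusion and to the new arrivals. Under (S2) with $\omega=\emptyset\ne\tom$, the first arrival becomes the head of the smaller line and joins the tail of the larger one, so the order persists in this case too.

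Let $\beta=\Lambda+\theta_++\theta_s+\alpha$, and define
\[\Psi y(\omega,e)=\E^M_{\omega,e}\int_0^\infty e^{-\beta t}Fy(\omega_t,e_t)\,\dd t .\]
The $M$-process satisfies \eqref{mom}. For a polynomially bounded Borel $y$, conditioning on the first jump shows that $\Psi y$ is regular and that $(\beta-M)\Psi y=Fy$. Thus every such fixed point of $\Psi$ solves \eqref{yeq}.

Set $U=c$ under (P2). Otherwise (P1) holds, so $\theta_->0$, and we set
\[U(\omega,e)=\E^M_{\omega,e}\int_0^\infty e^{-(\alpha+\theta_-)t}\Delta H(|\omega_t|+1)\,\dd t .\]
Let $\mathcal C$ be the class of Borel functions $y$ such that, for every $e$,
\[0\le_Ky(\omega)\le_Ky(\tom)\quad\text{for all }\omega\preceq\tom,\qquad\text{and}\qquad my\le U.\]
Since $m>0$, the members of $\mathcal C$ share a polynomial bound.

\begin{lemma}\label{invariant}
$\Psi$ maps $\mathcal C$ into itself. If $y,\hat y\in\mathcal C$ and $y\le_K\hat y$ pointwise, then $\Psi y\le_K\Psi\hat y$.
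\end{lemma}
\begin{proof}
Let $y\in\mathcal C$ and $u=my$. Every value $z$ of $u$ satisfies
\begin{equation}\label{sign}
(\theta(\tilde w)-\theta(w))(c-z)\ge0\qquad\text{for }w\le\tilde w,
\end{equation}
because both factors are non-positive under (P1) and non-negative under (P2).

\emph{Monotonicity in the line.} Lemma \ref{cone}(i) with $z=0$ gives $Fy(\emptyset)\in K$. We claim that $Fy(\omega)\le_KFy(\tom)$ for $\omega\preceq\tom\neq\emptyset$.

Under (S1), Lemma \ref{cone}(i) reduces the claim to $S_y(\omega)\le S_y(\tom)$. For $\omega=\emptyset$ this follows from the convexity of $H$ and Lemma \ref{cone}(ii) with $z=0$. For $\omega\neq\emptyset$,
\begin{align*}
S_y(\tom)-S_y(\omega)={}&\big[\Delta H(\tilde n)-\Delta H(n)\big]+\big(\theta(\tilde w_1)-\theta(w_1)\big)\big(c-u(\omega')\big)\\
&+\big[\nu\phi(y(\tom'))-\nu\phi(y(\omega'))-(\theta(\tilde w_1)-\theta_s)(u(\tom')-u(\omega'))\big].
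\end{align*}
The three terms are non-negative by convexity, \eqref{sign} and Lemma \ref{cone}(ii), respectively.

Under (S2), each bracket in \eqref{F2} is non-decreasing in the value of $y$ that it contains, and the second is non-decreasing in $w_1$ by \eqref{sign}. This proves the claim for $\omega\ne\emptyset$. With $z=y(\emptyset)$, it also gives
\[Fy(\tom)-Fy(\emptyset)\ge\theta(\tilde w_1)(c-z)+\phi(z)+\theta_sz+\Delta^2H(0).\]
Under (P2) every term on the right is non-negative. Otherwise the mode in (S2) yields
\begin{equation}\label{idle}
\phi(z)\ge(\theta_+-\theta_s)z-\Delta^2H(0),
\end{equation}
and the sum is again non-negative.

Since $K$ is a closed convex cone, the claim and the coupling give $0\le_K\Psi y(\omega)\le_K\Psi y(\tom)$.

\emph{The upper bound.} For $\omega\ne\emptyset$ we have $y(\omega')\le_Ky(\omega)$. Under (S1), multiply \eqref{F1} by $m$ and apply Lemma \ref{cone}(ii) to this pair. Under (S2), replace $y(\omega')$ by $y(\omega)$ in \eqref{F2}. In both cases
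\[mFy(\omega)\le(\beta-\alpha-\theta(w_1))u(\omega)+\Delta H(n)+c\theta(w_1).\]
At the empty line, $mFy(\emptyset)=(\Lambda+\theta_+)u(\emptyset)-\nu\phi(y(\emptyset))+\Delta H(0)$. Under (P2) these relations give $mFy\le\beta c$, so that $m\Psi y\le c$. Otherwise, bounding $\nu\phi(y(\emptyset))$ by Lemma \ref{cone}(ii) or \eqref{idle}, we obtain for all $\omega$
\[mFy(\omega)\le(\beta-\alpha-\theta_-)U(\omega)+\Delta H(n+1).\]
The resolvent identity then gives $m\Psi y\le U$. Hence $\Psi y\in\mathcal C$.

\emph{Order preservation.} If $y\le_K\hat y$, then $Fy\le_KF\hat y$. Under (S1) this follows from the two parts of Lemma \ref{cone}. Under (S2) it follows from \eqref{F2}, and from Lemma \ref{cone}(i) at $\omega=\emptyset$. Integration preserves the order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The zero function is the least element of $\mathcal C$. By Lemma \ref{invariant}, the iterates $\Psi^k0$ lie in $\mathcal C$ and increase componentwise. They converge to some $y\in\mathcal C$, and $y=\Psi y$ by dominated convergence. So $y$ solves \eqref{yeq}, and $a^*=a(y)$ is optimal by Lemmas \ref{closed} and \ref{verify}. If $\omega\subset\tom$, then $y(\omega)\le y(\tom)$ componentwise, and the speeds are ordered in the same way. If $\theta$ is constant, every iterate depends on $\omega$ only through $|\omega|$.
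\end{proof}

\subsection{Scope of the conditions}\label{S32}
Since $\rho\ge0$, condition (S1) holds for every phase-type distribution when $\theta_s\ge\theta_+$. The next result describes it for smaller $\theta_s$, including $\theta_s=0$. Note that $\nu\eta$ is the service density at zero.

\begin{proposition}\label{rho}
We have $\rho\ge\min_x\nu_x/m_x$. If $\mu_->0$, then $\rho>0$ if and only if $\nu\eta>0$.
\end{proposition}
\begin{proof}
The first bound holds because $\mathcal O\subset\mathbb R_+^d$, and $\xi=\eta$ gives $\rho\le\nu\eta$. Let $\mu_->0$, and let $L$ be the matrix with diagonal entries $1/2$ and off-diagonal entries $-\mu_-B_{xx'}/\Lambda$. Then $I-B\Gamma/\Lambda\ge L$. All phases are reachable, so $\nu L^d\ge c_0m$ for some $c_0>0$. Let $\xi_0=\eta,\xi_1,\dots$ be successive images under matrices $I-B\Gamma/\Lambda$. Since $m(I-B\Gamma/\Lambda)\le m$, the sequence $m\xi_k$ is non-increasing from $1$. For $k\ge d$ we get $\nu\xi_k\ge c_0m\xi_{k-d}\ge c_0m\xi_k$. For $k<d$ we get $\nu\xi_k\ge2^{-d}\nu\eta\ge2^{-d}(\nu\eta)\,m\xi_k$.
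\end{proof}

For example, for hyperexponential service $\nu_x/m_x$ is the rate of branch $x$. So (S1) holds if every branch completes at rate at least $\theta_+-\theta_s$ at the lowest speed.

\begin{corollary}\label{corWA}
Theorem \ref{main} contains Theorems 3.3 and 3.6 of \cite{wa}.
\end{corollary}
\begin{proof}
The model of \cite{wa} has Poisson arrivals of rate $\lambda$, exponential service, constant $\theta$ and $\theta_s=0$. Apart from a constant reward rate, its cost rate in state $i\ge1$ is $hi+c\theta(i-1)+f(a)$. The speeds are positive, $f$ may have either sign, and idling is represented by the mode $(\theta,c\theta)$.

Let $\mathcal G_a$ be the generator in mode $a$, and add $(\alpha-\mathcal G_a)(bi)$ to the cost rate. By Dynkin's formula, this changes the objective by an amount that does not depend on the policy. Up to the constant $-b\lambda$, it replaces $(f,h,c)$ by $(f+b\mu,h+\alpha b,c+b)$. Taking $b$ large, we may therefore assume that $f_0=\min f\ge0$. Now replace $f$ by $f-f_0$, and put $H(0)=0$ and $H(i)=hi+c\theta(i-1)+f_0$ for $i\ge1$. Then $\Delta^2H(0)=c\theta-f_0\ge0$ is exactly the new cost of the idle mode. Hence $H$ is convex and non-decreasing, and (P1) and (S2) hold.
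\end{proof}

\begin{remark}
Suppose that $\theta_s=0$, there is no holding cost, and each service completion earns a reward $R$. The same transformation with $b=R$ gives $H(i)=\alpha Ri$ and abandonment cost $c+R$. So (P2) covers profit maximization with a non-decreasing hazard rate under both criteria. With exponential service, no condition on the speeds is then needed.
\end{remark}

\section{Optimal policy when service is generally distributed}\label{S4}
In this section $\theta$ is constant, the abandonment cost is included in $H$, and $\mu_->0$. We replace $\omega$ by $n$ and put $\delta=\theta-\theta_s$. The service requirement $W$ has an arbitrary distribution $G$ on $(0,\infty)$, with $\bar G=1-G$. We consider two versions. If requirements are \emph{hidden}, $x$ is the work already done on the customer in service. If they are \emph{revealed}, the manager learns $W$ when service starts, and $x$ is the remaining work. Since $\mu_->0$, every Borel stationary policy determines the trajectory of $x$.

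\begin{theorem}\label{general}
Let $\alpha\ge0$, let $\theta$ be constant and let $\mu_->0$. Suppose that\\
(i) requirements are hidden and $\theta_s\ge\theta$, or\\
(ii) requirements are revealed and
\begin{equation}\label{hr}
x\mapsto e^{\delta x/\mu_-}\bar G(x)\quad\text{is non-increasing on }[0,\infty).
\end{equation}
Then there is an optimal stationary policy whose speed is non-decreasing in $n$ for every $x$ and $e$.
\end{theorem}

At speed $\mu_-$ the time in service has survival function $e^{-\theta_st}\bar G(\mu_-t)$. So \eqref{hr} says that this time is smaller than the patience time in the hazard rate order. It holds for every $G$ if $\theta_s\ge\theta$.

The optimality equations are again \eqref{OE0}--\eqref{OE1} with $v=\bar v+Y$. The relations between $\bar v$, $Y$ and $y$ become, in the hidden and revealed versions respectively,
\begin{align}
\bar G(x)Y(n,x)&=Y(n,0)-\int_0^x\bar G(z)y(n,z)\dd z, & \bar v(n+1)-\bar v(n)&=Y(n,0),\label{hid}\\
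Y(n,x)&=\int_0^xy(n,z)\dd z, & \bar v(n+1)-\bar v(n)&=\E Y(n,W).\label{rev}
\end{align}
Relation \eqref{hid} is required for all $x\ge0$, and a product with $\bar G(x)=0$ is read as zero.

In the $N$th approximating model, a requirement consists of $J_N=\min\{\lceil NW\rceil,N^2\}$ exponential stages of rate $r_N=N+\delta^+/\mu_-$. The phase $j$ counts the completed stages in the hidden version and the remaining stages in the revealed version. Put $\bar G_N(j)=\Prob(J_N>j)$.

\begin{lemma}\label{limit}
Suppose that the approximating models have solutions $(g^N,v^N)$ of \eqref{OE0}--\eqref{OE1} with
\[|g^N|+|\bar v^N(n)|\le C(1+n)^q,\qquad|Y^N(n,j)|\le C(1+n)^q\,\ell(j/N),\]
where $C$ and $q$ do not depend on $N$. Here either $\ell\equiv1$, or requirements are revealed, $\E W^2<\infty$ and $\ell(x)=1+x$. Then, along a subsequence, $g^N$, $\bar v^N$, $Y^N(n,\lceil Nx\rceil)$ and $y^N(n,\lceil Nx\rceil)$ converge at every state to a solution of the optimality equations for $G$. Identity \eqref{dynkin} and the conclusions of Lemma \ref{verify} hold for this solution.
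\end{lemma}
\begin{proof}
Since $\mu_->0$, $\phi$ has a Lipschitz inverse. So \eqref{OE1} expresses $y^N(n,j,e)$ as a continuous function, not depending on $N$ or $j$, of $g^N$ and finitely many values of $\bar v^N$ and $Y^N(\cdot,j,\cdot)$. In particular $y^N$ obeys a bound of the same form as $Y^N$. Summing the relation $y^N=BY^N$ over phases gives, in the two versions,
\[\bar G_N(j)Y^N(n,j)=Y^N(n,0)-\frac1{r_N}\sum_{l=0}^{j-1}\bar G_N(l)y^N(n,l),\qquad Y^N(n,j)=\frac1{r_N}\sum_{l=1}^jy^N(n,l).\]
As functions of $j/N$, the left sides are bounded and Lipschitz on bounded sets, uniformly in $N$. By the Arzel\`a--Ascoli theorem and a diagonal argument, they converge locally uniformly along a subsequence for all $(n,e)$, and $g^N$ and $\bar v^N$ converge too. Right continuity gives $\bar G_N(\lceil Nx\rceil)\to\bar G(x)$. Hence $Y^N(n,\lceil Nx\rceil)$ converges at every state, and then so does $y^N(n,\lceil Nx\rceil)$. The limit satisfies \eqref{OE0}--\eqref{OE1}, and dominated convergence gives \eqref{hid} or \eqref{rev}.

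It remains to justify \eqref{dynkin}. Fix $(n,e)$ and follow one customer, using the work received as the time parameter. Consider the current value of $Y$, set to zero upon completion, plus the integral of $y$ over the work done. In the revealed version this process is constant by \eqref{rev}. In the hidden version it is a martingale, because \eqref{hid} gives, for $x<\tilde x$,
\[\E\Big[Y(n,\tilde x)1_{\{W>\tilde x\}}+\int_x^{\tilde x\wedge W}y(n,z)\dd z\ \Big|\ W>x\Big]=Y(n,x).\]
Given all primitives other than this customer's requirement, the work received by a given time is a bounded stopping time. Optional sampling between successive changes of $(n,e)$ shows that service contributes the drift $-\mu(a_s)y(X_s)$. The second relation in \eqref{hid} or \eqref{rev} says that $v$ has conditional mean $\bar v$ when a new service starts. This proves \eqref{dynkin}.

If $\ell\equiv1$, we conclude as in Lemma \ref{verify}. Otherwise, the squared remaining work at time $t$ is at most its initial value plus the sum of the squared requirements of all other customers present by time $t$. Its mean is thus $O(1+t)$. By \eqref{mom} and the Cauchy--Schwarz inequality, $\E|v(X_t)|=O(\sqrt{1+t})$, which suffices.
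\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
The approximating models satisfy (P1), and they satisfy (S1) if $\delta\le0$. Suppose that $\delta>0$, so that we are in case (ii), and put $z=\delta/(N\mu_-)$. By \eqref{hr},
\[\frac{\nu_j}{m_j}=r_N\Prob(J_N=j\mid J_N\ge j)\ge N(1+z)(1-e^{-z})\ge Nz=\frac\delta{\mu_-}.\]
Thus (S1) holds by Proposition \ref{rho}.

Let $y^N\in\mathcal C$ be the solution constructed in Section \ref{S31}. The bound $U$ does not depend on the service distribution. Hence \eqref{rec} and \eqref{poisson} bound $g^N$ and $\bar v^N$ as Lemma \ref{limit} requires, if for $\alpha=0$ we normalize $\bar v^N$ to vanish at one empty state. Since $Y^N\ge0$ and $\phi(y^N)\ge\mu_-BY^N$, equation \eqref{OE1} gives
\[(\theta_s-Q+\mu_-B)Y^N\le H(n+1)+(Q-\alpha)\bar v^N-g^N\le C(1+n)^q\]
with constants independent of $N$. Run the $Q$-process and, independently, a service from phase $j$ at speed $\mu_-$, until that service ends by completion or abandonment at time $T$. Dynkin's formula and \eqref{mom} give $Y^N(n,j)\le C'(1+n)^q\,\E T$.

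If $\theta_s>0$, then $\E T\le1/\theta_s$. If $\theta_s=0$, we are in case (ii) with $\delta>0$. Then $G$ has an exponential tail and $\E T\le j/(N\mu_-)$. In either case Lemma \ref{limit} applies. The limit $y$ is non-decreasing in $n$ because each $y^N$ is, and $a(y)$ is the required policy.
\end{proof}

\section{Systems without a monotone optimal policy}\label{S5}
Throughout this section $\alpha>0$ is arbitrary and fixed. By a \emph{counterexample} we mean a Poisson arrival rate and two modes $(\mu,0)$ and $(\mu+\varepsilon,\varepsilon\tau)$, with $\mu,\varepsilon,\tau>0$, for which no monotone stationary policy is optimal.

\begin{theorem}\label{necP}
Let service be exponential, $\theta_s=0$ and $H(i)=hi$. If $(\alpha c-h)\theta(\cdot)$ is not non-decreasing, then there is a counterexample with $\mu\ge\theta_+$.
\end{theorem}

\begin{theorem}\label{necPH}
Let the service distribution be of phase type but not exponential, and let $\theta_s=0$, $H=0$ and $c=1$. For every sufficiently large constant $\theta$ there is a counterexample with $\mu=1$.
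\end{theorem}

\begin{theorem}\label{necG}
In the revealed version of Section \ref{S4}, fix $\theta$, $\theta_s$, $\mu_->0$ and $G$ that violate \eqref{hr}. Then for some convex non-decreasing $H$ of linear growth there is a counterexample with $\mu=\mu_-$.
\end{theorem}

By Theorem \ref{necP}, a non-decreasing hazard rate is necessary when $h<\alpha c$, and a non-increasing one is necessary when $c=0<h$. These are the directions in (P2) and (P1). Theorem \ref{necG} shows that \eqref{hr} is exact. For a deterministic requirement the hidden and revealed versions coincide, and \eqref{hr} fails whenever $\theta_s<\theta$. So in both versions, monotonicity holds for all $G$ and all costs if and only if $\theta_s\ge\theta$.

The first two theorems rest on a perturbation argument.

\begin{lemma}\label{perturb}
Consider the model of Section \ref{S2} with no arrivals and the single mode $(\mu,0)$. Let $v$ be its discounted cost and $y=B(v-\bar v\one)$. If $y(\omega,x)>\max\{0,y(\tom,x)\}$ for some $x$ and $\omega\subset\tom$, then there is a counterexample with lower speed $\mu$.
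\end{lemma}
\begin{proof}
Conditioning on the first jump shows that $v$ is regular and solves \eqref{OE0}--\eqref{OE1}. In particular $y$ solves \eqref{yeq} and is continuous under aging. Choose $\tau,b,t_0>0$ such that $y(\omega+t,x)\ge\tau+b$ and $y(\tom+t,x)\le\tau-b$ for $t\le t_0$. Add the mode $(\mu+\varepsilon,\varepsilon\tau)$ and Poisson arrivals of rate $\varepsilon^2$. By Dynkin's formula for $v$, the stationary policy that uses the fast mode on a set $Z$ of states has cost
\[v(X_0)+\varepsilon\,\E\int_0^\infty e^{-\alpha t}1_Z(X_t)\big(\tau-y(X_t)\big)\dd t+O(\varepsilon^2).\]
The controlled and unperturbed processes can be coupled so that they differ by time $t$ with probability at most $C\varepsilon t$. By \eqref{mom} and the Cauchy--Schwarz inequality, we may take the expectation under the unperturbed process, with a total error $O(\varepsilon^{3/2})$ uniformly in $Z$. The excess cost of $Z$ over $Z^*=\{y>\tau\}$ is therefore
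\[\varepsilon\,\E\int_0^\infty e^{-\alpha t}1_{Z\triangle Z^*}(X_t)\,|\tau-y(X_t)|\,\dd t+O(\varepsilon^{3/2}).\]
If the policy is monotone, then for each $t\le t_0$ at least one of $(\omega+t,x)$ and $(\tom+t,x)$ lies in $Z\triangle Z^*$. With positive probability the unperturbed process makes no jump before $t_0$. So the excess costs from $(\omega,x)$ and $(\tom,x)$ add up to at least $c_1\varepsilon-O(\varepsilon^{3/2})$, where $c_1>0$ does not depend on $Z$. This is positive for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necP}]
Choose $w<\tilde w$ with $(\alpha c-h)(\theta(\tilde w)-\theta(w))<0$. Take the model of Lemma \ref{perturb}, and let $M$ be the generator in which the oldest customer does not abandon. Equation \eqref{yeq} gives $y(\emptyset)=h/(\alpha+\mu)$ and
\[(\alpha+\theta(w_1)-M)y(\omega)+\mu\big(y(\omega)-y(\omega')\big)=h+c\theta(w_1)\qquad(\omega\ne\emptyset).\]
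Consider a line whose oldest customer is removed at rate $\mu$ while the others abandon as usual. Let $T$ be the time at which it empties, and let $I_t=\int_0^t(\alpha+\theta(w_1(s)))\dd s$. The Feynman--Kac formula, applied to $y$ and to $c-y$, shows that $y\ge0$ and
\[c-y(\omega)=\E\Big[(\alpha c-h)\int_0^Te^{-I_t}\dd t+e^{-I_T}\big(c-y(\emptyset)\big)\Big].\]
Let $\omega^n$ consist of $n$ copies of $w$, and let $\tom^n=\omega^n\cup\{\tilde w\}$. From either line, $T\to\infty$ in probability as $n\to\infty$. Hence, with $\zeta$ a unit exponential variable, $y(\omega^n)-y(\tom^n)$ converges to
\[(\alpha c-h)\int_0^\infty e^{-\alpha t-\int_0^t\theta(w+s)\dd s}\;\E\Big[e^{-\int_0^{t\wedge(\zeta/\mu)}(\theta(\tilde w+s)-\theta(w+s))\dd s}-1\Big]\dd t .\]
Multiply by $\mu$ and let $\mu\to\infty$. The integrand is dominated by $\theta_+\zeta e^{-\alpha t}$, and the limit is a positive multiple of $-(\alpha c-h)(\theta(\tilde w)-\theta(w))>0$. So $y(\omega^n)>y(\tom^n)\ge0$ for some $\mu\ge\theta_+$ and some $n$, and Lemma \ref{perturb} applies.
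\end{proof}

\begin{proof}[Proof of Theorem \ref{necPH}]
For the model of Lemma \ref{perturb} with $\mu=1$, equation \eqref{yeq} gives $y(0)=0$ and
\[(\alpha+n\theta+B)y(n)=n\theta y(n-1)+\big[\theta+(\nu-\theta m)y(n-1)\big]\eta\qquad(n\ge1).\]
Since $m\eta=1$, induction shows that $y(n)=\eta+z_n/\theta+O(\theta^{-2})$ as $\theta\to\infty$ for each $n\ge1$, where
\[z_1=-(\alpha+B)\eta,\qquad n(z_n-z_{n-1})=(\nu\eta-mz_{n-1})\eta-(\alpha+B)\eta\quad(n\geq2).\]
Multiplying by $m$, we find inductively that $mz_n=-\alpha-\nu\eta/n$. Hence
\[n(z_n-z_{n-1})=\frac n{n-1}(\nu\eta)\eta-B\eta\ \longrightarrow\ b:=(\nu\eta)\eta-B\eta\qquad(n\to\infty).\]
If $b=0$, the service density $\nu e^{-Bt}\eta$ would equal $(\nu\eta)e^{-(\nu\eta)t}$, which is excluded. Since $mb=0$ and $m>0$, it follows that $b_x<0$ for some $x$. This forces $\eta_x>0$, because $\eta_x=0$ implies $(B\eta)_x\le0$. Fix $n\geq2$ with $z_n(x)<z_{n-1}(x)$. Then $y(n-1,x)>y(n,x)>0$ for all large $\theta$, and Lemma \ref{perturb} applies.
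\end{proof}

\begin{proof}[Proof of Theorem \ref{necG}]
Rescale work so that $\mu_-=1$. We use the following result from Guo et al.\ \cite{guo}, also quoted in \cite[Sections 2 and 3.1]{wa}. Consider a countable-state model with compact action sets, finitely many transitions from each state, and rates and costs that are continuous in the action. Suppose that $V\geq1$ tends to infinity, the cost rate is $O(V)$, $V$ times the total jump rate is $O(V')$ for some $V'\geq0$, and the drifts of $V$ and $V'$ are bounded above uniformly. Then the optimal discounted cost solves the optimality equation.

If $H$ has linear growth, the approximating models of Section \ref{S4} satisfy these conditions with $V=1+n$ and $V'=(1+n)^2$. By \eqref{mom}, their optimal costs are $O(1+n)$ uniformly in $N$. So Lemma \ref{limit} with $\ell\equiv1$ shows, without \eqref{hr}, that the optimal cost for $G$ solves \eqref{OE0}, \eqref{OE1} and \eqref{rev}. With $\kappa=\alpha+\theta_s$ and $S(n)=H(n+1)+(Q-\alpha)\bar v(n)$, equation \eqref{OE1} reads
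\begin{equation}\label{Seq}
\phi(y)=S+(Q-\kappa)Y,\qquad\text{and so}\qquad\lim_{x\downarrow0}\phi(y(n,x))=S(n).
\end{equation}

First take the single mode $(1,0)$ and arrival rate $\lambda<1$. Let $(P_x)$ be the semigroup of $Q$. Then \eqref{Seq} and \eqref{rev} give $y(\cdot,x)=e^{-\kappa x}P_xS$. Averaging \eqref{OE1} over $x\sim G$, as in the derivation of \eqref{rbar}, gives $S(0)=\Delta H(0)$ and
\[S(n)=\Delta H(n)+\E\big[y(n-1,W)-\delta Y(n-1,W)\big]\qquad(n\geq1).\]
By Fubini's theorem $S=\Delta H+\mathcal JS$, where $\mathcal JS(0)=0$ and
\[\mathcal JS(n)=\int P_xS(n-1)\,\sigma(\dd x),\qquad\sigma(\dd x)=e^{-\kappa x}\big(G(\dd x)-\delta\bar G(x)\dd x\big).\]
Since $\dd(e^{\delta x}\bar G(x))=-e^{(\delta+\kappa)x}\sigma(\dd x)$ and \eqref{hr} fails, the finite signed measure $\sigma$ on $(0,\infty)$ is not non-negative. Put $p=e^{-\theta x}$. There exist $j\ge0$ and $k\ge2$ with
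\[b=\int p^j(1-p)^k\,\sigma(\dd x)<0,\]
since otherwise approximation by Bernstein polynomials in $p$ would give $(1-p)^2\sigma\ge0$.

Choose $H(i)=(i-j-k)^+$, and use the norm $\|S\|=\sup_n\lambda^{n-j-k}|S(n)|$. Then $\|\Delta H\|=1$ and $\|S\|<\infty$. Started from $n$, the $Q$-process at time $x$ is the sum of a binomial $(n,p)$ variable and an independent Poisson variable with mean $\lambda(1-p)/\theta$. Thus $P_x$ maps $\lambda^{-n}$ to at most $e^{1/\theta}\lambda^{-n}$, and $\|\mathcal J\|=O(\lambda)$. It follows that $S=\Delta H+\mathcal J\Delta H+O(\lambda^2)$ in norm. Moreover $\Delta H(j+1)=0$ and, uniformly in $x$,
\[P_x\Delta H(j)=p^j\,\frac{(\lambda(1-p)/\theta)^k}{k!}+O(\lambda^{k+1}).\]
Hence $S(j+1)=b\lambda^k/(\theta^kk!)+O(\lambda^{k+1})$. Fix $\lambda$ so small that this is negative. As $S$ is linear in $H$, we may add $2\tau i$ to $H(i)$, with $\tau>0$ small, and obtain $S(0)=2\tau$ and $S(j+1)<0$.

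Finally add the mode $(1+\varepsilon,\varepsilon\tau)$. Dynkin's formula for the single-mode cost function shows that the optimal cost changes by $O(\varepsilon)$ times a polynomial in $n$. So $S(0)>\tau>S(j+1)$ persists for small $\varepsilon$. Now $\phi(z)=z+\varepsilon(z-\tau)^+$, and \eqref{Seq} gives $y(0,x)>\tau>y(j+1,x)$ for all small $x>0$. By \eqref{dynkin}, for almost all such $x$ an optimal stationary policy is fast when nobody waits and slow when $j+1$ customers wait. It is therefore not monotone.
\end{proof}

\section{Conclusion}\label{S6}
The marginal value of work in a first-come, first-served queue with abandonments satisfies a closed equation. Solving it inside a cone yields monotone optimal speeds under both criteria, for phase-type service and monotone patience hazard rates under the conditions of Theorem \ref{main}. For exponential patience, positive speeds and revealed requirements, the hazard rate order \eqref{hr} characterizes the service distributions for which monotonicity holds under all convex holding costs and discounting.

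Several questions remain. We have not shown that the constant $\rho$ in (S1) is the best possible, and our converses concern only the discounted criterion. Non-constant decreasing hazard rates with both holding and abandonment costs are not covered, nor are non-exponential patience and non-phase-type service taken together. Finally, the idle action of \cite{wa}, which exposes the customer in service to abandonment, is included only for exponential service and patience.

\end{document}
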